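\documentclass[12pt]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathrm d}
\newcommand{\rL}{\mathrm L}
\newcommand{\la}{\lambda}
\newcommand{\p}{\partial}
\newcommand{\es}{\emptyset}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Monotonicity, consistency and Hodge-Shapley values]{Monotonicity, consistency and the Hodge-Shapley values of reversible processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hodge-Shapley value pays each player her expected total contribution along a random process of cooperation. Lim characterized it by five properties when the process is the uniform random walk on the coalition hypercube, and noted that more general setups might admit no such characterization.

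We give a characterization that covers all reversible Markov chains. Consider allocation rules defined on all finite connected subnetworks containing the initial state. Such a rule is efficient, strictly monotone in contributions along paths, and consistent under the opening of new transitions if and only if it is the expected path integral of a reversible chain. Neither linearity nor symmetry is assumed, and the chain is constructed from the rule. This holds for coalition games with an infinite universe of potential players, and on every finite cooperative network with arbitrary marginal values and at least three players. We also show that Lim's theorem holds on a fixed player set with marginality in place of his linearity and null-player properties.
\end{abstract}

\maketitle

\section{Introduction}

The value of \citet{Sh} can be described by a formula, which averages marginal contributions over the orders in which players arrive, or by a list of axioms. \citet{ST} extended the value from the grand coalition to all coalitions by solving a Poisson equation on the coalition hypercube. \citet{L21a,L21b,L22} found a formula for this extension: a player receives her expected total contribution along a random walk in which players enter and exit. The formula makes sense on any connected graph of cooperative states, for any reversible Markov chain and any specification of marginal values. We refer to all of these allocations as Hodge-Shapley values.

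The axiomatic side of the theory is much narrower. \citet[Theorem 4.1]{L22} characterizes the value by efficiency, linearity, symmetry, a null-player property and a reflection property. The theorem concerns the uniform walk on the full hypercube with the standard marginal values, and Remark 4.2 of that paper cautions that general setups may have no analogue. We know of no later result that provides one. New properties are certainly needed, because symmetry and reflection together exclude every other reversible walk on the hypercube (Proposition \ref{roles}).

In this paper we characterize the whole reversible family by three properties. The first is efficiency. The second is a strict monotonicity in the spirit of \citet{Y}: a player who contributes more on the routes between two states gains more between them. The third is consistency: her payoffs are unaffected by new transitions on which they already reward her exactly for her contribution. These properties mention no probabilities, weights or linear structure. Nevertheless they force the rule to be linear and to be the expected path integral of a reversible chain, with the same edge weights for all players and all subnetworks. We prove this for coalition games, with the infinite universe of players that Lim also uses. We also prove it on every finite network with arbitrary marginal values and at least three players. With two players the latter statement is false.

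Consistency compares a network with its subnetworks. Our rules are therefore defined under restricted cooperation as well, whereas Lim's are defined on full hypercubes only. On that smaller domain we strengthen his theorem directly: one player set suffices, and linearity and the null-player property can be replaced by marginality, which his hypotheses imply.

Section \ref{review} recalls the Hodge-Shapley value and the known characterization. Section \ref{coalition} states our main theorem for coalition games, and Section \ref{general} treats general networks. Section \ref{uniform} returns to the uniform walk. Section \ref{conclusion} concludes, and Section \ref{proofs} contains the proof of the two main theorems.

\section{Review of the Hodge-Shapley value and its five properties}\label{review}

Let $G$ be a connected simple graph. Its vertices are called states, and one of them, $O$, is the initial state. A \emph{network} is a finite connected subgraph $H\subseteq G$ containing $O$, not necessarily induced. Its set of states is $\cV(H)$.

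A \emph{flow} on $H$ is a real function on directed edges with $f(T,S)=-f(S,T)$. The gradient of $x:\cV(H)\to\R$ is the flow $\dd x(S,T)=x(T)-x(S)$. A \emph{path} never repeats a state. For a directed path or oriented cycle $\gamma$, we write $f(\gamma)$ for the sum of $f$ along $\gamma$. A flow $f$ is a gradient exactly when $f(C)=0$ for all cycles $C$.

A \emph{weight} assigns a number $\la(S,T)=\la(T,S)>0$ to each edge of $G$. On a network $H$ it defines the Markov chain $(X_t)$ with $X_0=O$ and
\[
p_{S,T}=\frac{\la(S,T)}{\sum_{U\sim S}\la(S,U)}\qquad (T\sim S),
\]
where $\sim$ denotes adjacency in $H$. Every reversible chain whose possible transitions are the edges of $H$ has this form. With $\tau_T=\min\{t\ge0: X_t=T\}$, the Hodge-Shapley value of a player whose marginal value is the flow $f$ is
\begin{equation}\label{value}
\Phi^\la(H,f)(T)=\E\bigg[\sum_{t=1}^{\tau_T}f(X_{t-1},X_t)\bigg],\qquad T\in\cV(H).
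\end{equation}

Call a flow $h$ \emph{balanced} if $\sum_{T\sim S}\la(S,T)h(S,T)=0$ at every state $S$. For a subgraph $Y$, let $\la(Y)$ be the product of its edge weights. If $Y$ is a spanning tree of $H$, let $x_Y(T)$ be the sum of $f$ along the path from $O$ to $T$ in $Y$. The first assertion below is the Poisson equation of \citet[Theorem 7.1]{L22}, and the second goes back to \citet{K}. We include a short proof.

\begin{proposition}\label{poisson}
$\Phi^\la(H,f)$ is the only function $x$ with $x(O)=0$ for which $f-\dd x$ is balanced. Moreover, with sums over the spanning trees of $H$,
\begin{equation}\label{tree}
\Phi^\la(H,f)=\frac{\sum_Y\la(Y)\,x_Y}{\sum_Y\la(Y)}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose $x(O)=0$ and $h=f-\dd x$ is balanced. Then $\sum_{s\le t}h(X_{s-1},X_s)$ is a martingale with bounded increments. Since $\E\tau_T<\infty$, optional stopping gives $\Phi^\la(H,f)(T)=x(T)$.

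It remains to see that the right side of \eqref{tree} is such a function. The flow $f-\dd x_Y$ vanishes on $Y$. On an edge $e\notin Y$ it equals $f(C)$, where $C$ is the cycle of $Y+e$ oriented along $e$. Hence
\[
\la(e)\sum_Y\la(Y)(f-\dd x_Y)(e)=\sum_U\la(U)f(C_U)z_U(e).
\]
Here $U$ runs over the connected spanning subgraphs with a single cycle $C_U$, and $z_U$ is the unit flow around $C_U$. Each $z_U$ sums to zero at every state, as required.
\end{proof}

For coalition games, fix a countably infinite universe $\cU$ of players. Let $Q$ be the graph whose states are the finite subsets of $\cU$, with $O=\es$ and with an \emph{$i$-edge} between $S$ and $S\cup\{i\}$ whenever $i\notin S$. For finite $N\subseteq\cU$, the subsets of $N$ span the hypercube $Q_N$. A \emph{game} on a network $H\subseteq Q$ is a function $v:\cV(H)\to\R$ with $v(\es)=0$. The marginal value $\p_iv$ of player $i$ is the flow equal to $\dd v$ on $i$-edges and to zero elsewhere.

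Suppose each game $v$ on $Q_N$ is assigned payoffs $\Psi_i(v):2^N\to\R$, $i\in N$, with $\Psi_i(v)(\es)=0$. Let $S^{ij}$ be the image of $S$ under the transposition $(ij)$, and let $v^{ij}(S)=v(S^{ij})$. Lim's five properties are as follows.
\smallskip

{\bf A1} (efficiency): $\sum_i\Psi_i(v)=v$.

{\bf A2} (linearity): $\Psi_i(v)$ is linear in $v$.

{\bf A3} (symmetry): $\Psi_i(v^{ij})(S^{ij})=\Psi_j(v)(S)$.

{\bf A4} (null-player): If $\p_iv=0$, then $\Psi_j(v)(S\cup\{i\})=\Psi_j(v)(S)=\Psi_j(v_{-i})(S)$ for $j\ne i$ and $S\subseteq N\setminus\{i\}$, where $v_{-i}$ is the restriction of $v$ to $Q_{N\setminus\{i\}}$.

{\bf A5} (reflection): $\Psi_i(v)(S)+\Psi_i(v)(S\cup\{i\})$ is the same for all $S\subseteq N\setminus\{i\}$.

\begin{theorem}[\citealp{L21a,L22}]\label{lim}
Properties {\bf A1--A5} hold for all $N$ if and only if $\Psi_i(v)=\Phi^{\mathbf 1}(Q_N,\p_iv)$ for all $N,v,i$, where $\mathbf 1$ is the constant weight.
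\end{theorem}

At the state $N$, this allocation is the Shapley value \citep{ST}.

\section{A characterization for all reversible coalition processes}\label{coalition}

A network $H\subseteq Q$ records which coalitions can form and which entries and exits are possible. An \emph{allocation rule} $\Psi$ assigns, to every network $H\subseteq Q$ and every game $v$ on $H$, payoff functions $\Psi_i(H,v):\cV(H)\to\R$, $i\in\cU$, that vanish at $\es$. By convention, a player who belongs to no coalition of $H$ receives zero. We consider three properties, each required for all networks, games and players.
\smallskip

{\bf B1} (efficiency): $\sum_i\Psi_i(H,v)=v$.
\smallskip

{\bf B2} (monotonicity): Let $S,T\in\cV(H)$. If $\p_iv(\gamma)\ge\p_iv'(\gamma)$ for every path $\gamma$ from $S$ to $T$ in $H$, then
\[
\Psi_i(H,v)(T)-\Psi_i(H,v)(S)\ \ge\ \Psi_i(H,v')(T)-\Psi_i(H,v')(S).
\]
The conclusion is strict if the hypothesis is strict for some $\gamma$.
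\smallskip

B2 is an ordinal requirement. It says nothing about how one route should be traded off against another.
\smallskip

{\bf B3} (consistency): Let $H\subseteq H'$ be networks and $v$ a game on $H'$. Suppose $x:\cV(H')\to\R$ agrees with $\Psi_i(H,v|_H)$ on $\cV(H)$, and $\dd x=\p_iv$ on all edges of $H'$ not in $H$. Then $\Psi_i(H',v)=x$.
\smallskip

B3 is easiest to read one edge at a time. If the new edge leads to a new state, no alternative route is created. The old payoffs stand, and the player collects her contribution along that edge. If the new edge joins two old states, B3 applies only when her payoffs at its ends already differ by exactly her contribution. She then has no reason to ask for a revision, and none is made.

\begin{theorem}\label{main}
Let $\cU$ be countably infinite. An allocation rule on the networks of $Q$ satisfies {\bf B1--B3} if and only if there is a weight $\la$ on $Q$ such that
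\[
\Psi_i(H,v)=\Phi^\la(H,\p_iv)\qquad\text{for all } H,\ v,\ i.
\]
The weight is unique up to a positive factor, so the rule determines the Markov chain on every network.
\end{theorem}

\begin{example}[Two-person games]\label{two}
Let $e_1,\dots,e_4$ be the successive edges of the cycle $\es,\{1\},\{1,2\},\{2\},\es$, and put $\rho_k=\la(e_k)^{-1}/\sum_l\la(e_l)^{-1}$. Write $v_i=v(\{i\})$ and $s=v(\{1,2\})-v_1-v_2$. Proposition \ref{poisson} gives the following payoffs on $Q_{\{1,2\}}$.
\[
\begin{array}{|c|c|c|c|}\hline
 &\{1\}&\{2\}&\{1,2\}\\ \hline
\Psi_1& v_1+\rho_1s& -\rho_4s& v_1+(\rho_1+\rho_2)s\\ \hline
\Psi_2& -\rho_1s& v_2+\rho_4s& v_2+(\rho_3+\rho_4)s\\ \hline
\end{array}
\]
Thus the transition probabilities can be read off from the division of the surplus $s$. The proof of Theorem \ref{main} recovers the weight from cycles in the same way.
\end{example}

\begin{remark}[Independence of the properties]
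Let $\la'$ be $2$ on the edge $(\es,\{1\})$ and $1$ elsewhere, so that $\rho_1=1/7$ instead of $1/4$ in Example \ref{two}. If player $1$ is paid according to $\la'$ and all others according to $\mathbf 1$, then only B1 fails. If everyone is paid according to $\la'$ on $Q_{\{1,2\}}$ and according to $\mathbf 1$ on all other networks, then only B3 fails, as one sees by attaching a pendant edge to the square.

Finally, enumerate the edges of $Q$, and sum $\p_iv$ along the minimum spanning tree of $H$ for this order. B1 is clear. B3 holds because an edge of $H$ in the minimum spanning tree of $H'\supseteq H$ also lies in that of $H$. The weak inequality in B2 holds, but the strict one fails, since one edge of the square is ignored. So strictness cannot be dropped.
\end{remark}

\begin{remark}[A fixed set of players]
Additional players are used only to derive linearity, in Lemma \ref{linear}. If linearity in $v$ is assumed along with B1--B3, the same proof gives the representation for rules defined on the subnetworks of a single $Q_N$. We do not know whether this assumption is redundant when $N$ is fixed and $|N|\ge3$.
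\end{remark}

\begin{remark}[Earlier characterizations]
\citet{Y} characterized the Shapley value without linearity, and B2 is modeled on his strong monotonicity. Deriving weights from axioms that do not mention them has precedents in \citet{KS} and \citet{W}. Under restricted cooperation, linearity, efficiency and the null-player axiom characterize the values whose coefficients form a unit flow; see \citet{ADE} and \citet{ARS}. \citet{LG} axiomatize a linear value whose coefficients obey Kirchhoff's laws. All these results divide the worth of the grand coalition. \citet{FG} treat processes with entry and exit, taking the process as given. \citet{ST} and \citet{L21b} verify properties of the Poisson solution on weighted graphs, without a converse.
\end{remark}

\section{General cooperative networks}\label{general}

Now let $G$ be any finite connected graph with an initial state $O$, and let $N=\{1,\dots,n\}$. Following \citet[Section 6]{L22}, the marginal values on a network $H\subseteq G$ form an arbitrary \emph{profile} $\mathbf f=(f_1,\dots,f_n)$ of flows. An allocation rule assigns to every pair $(H,\mathbf f)$ functions $\Psi_i(H,\mathbf f):\cV(H)\to\R$ that vanish at $O$.

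Properties B2 and B3 are read with profiles $\mathbf f,\mathbf f'$ in place of $v,v'$, and with $f_i,f_i'$ in place of $\p_iv,\p_iv'$. Property B1 now says that $\sum_i\Psi_i(H,\mathbf f)=v$ whenever $\sum_if_i=\dd v$ and $v(O)=0$.

\begin{theorem}\label{main2}
Let $G$ be finite and connected, and let $n\ge3$. An allocation rule on the networks of $G$ satisfies {\bf B1--B3} if and only if there is a weight $\la$ on $G$ such that
\[
\Psi_i(H,\mathbf f)=\Phi^\la(H,f_i)\qquad\text{for all } H,\ \mathbf f,\ i.
\]
The rule determines $\la$ up to a positive factor on each block of $G$.
\end{theorem}

Here a block is a maximal $2$-connected subgraph or a bridge.

\begin{example}[Three players are needed]
Let $n=2$, and suppose $G$ has a cycle $C$. Fix an edge $e_0$ of $C$. Let $\Psi_i(H,\mathbf f)$ be the function $x$ with $x(O)=0$ that minimizes
\[
\tfrac12\sum_{e\in H}h(e)^2+\tfrac14h(e_0)^4,\qquad h=f_i-\dd x,
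\]
where the last term is omitted if $e_0\notin H$. The objective is strictly convex and even in $h$, which gives B1 for two players. The minimizer is characterized by the condition that the flow equal to $h+h^3$ on $e_0$, and to $h$ elsewhere, sums to zero at each state. Extending $h$ by zero preserves this condition, which gives B3.

By the implicit function theorem and Proposition \ref{poisson}, the derivative of $x$ with respect to $f_i$ in a direction $g$ is $\Phi^\mu(H,g)$, where $\mu=1+3h^2$ on $e_0$ and $\mu=1$ elsewhere. Integrating from $f_i'$ to $f_i$ and using \eqref{tree} gives B2.

On a network whose only cycle is $C$, we have $h(e)=h(e_0)+h(e_0)^3$ for the other edges $e$ along $C$, and $h(C)=f_i(C)$. Hence the rule is not linear, and it is not of the form \eqref{value}.
\end{example}

\begin{remark}[Least squares rankings]
By Proposition \ref{poisson}, $\Phi^\la(H,f)$ is the weighted least squares potential of $f$, which \citet{J} use for ranking. \citet{C} characterizes the unweighted version on complete graphs by different axioms. In Theorem \ref{main2} the graph is arbitrary and the weights are part of the conclusion.
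\end{remark}

\section{Symmetry, reflection and the uniform process}\label{uniform}

We now locate Theorem \ref{lim} within the family just characterized.

\begin{proposition}\label{roles}
Let $|N|\ge2$, let $\la$ be a weight on $Q_N$, and put $\Psi^\la_i(v)=\Phi^\la(Q_N,\p_iv)$.
\begin{enumerate}
\item[(a)] $\Psi^\la$ satisfies {\bf A3} if and only if $\la(S,S\cup\{j\})$ depends only on $|S|$.
\item[(b)] $\Psi^\la$ satisfies {\bf A5} if and only if $\la(S,S\cup\{j\})$ depends only on $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $i$-edges are pairwise disjoint, so every flow supported on them has the form $\p_iv$.

(a) It follows that $\Psi^\la$ determines the linear map $\Phi^\la(Q_N,\cdot)$, and hence its kernel, the space of balanced flows. The balanced flows supported on a cycle are the multiples of $1/\la$ along it. As $Q_N$ is $2$-connected, $\Psi^\la$ determines $\la$ up to a factor.

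Let permutations act on functions by $(\sigma v)(S)=v(\sigma^{-1}S)$, on weights likewise, and on payoff maps by $(\sigma\cdot\Psi_k)(v)=\sigma(\Psi_k(\sigma^{-1}v))$. Then A3 reads $(ij)\cdot\Psi_i=\Psi_j$. It also gives $(ij)\cdot\Psi_k=\Psi_k$ for $k\ne i,j$, because $(ij)=(jk)(ij)(ik)$. Since $\sigma\cdot\Psi^\la_k=\Psi^{\sigma\la}_{\sigma(k)}$, property A3 is equivalent to $\Psi^{\sigma\la}=\Psi^\la$ for all transpositions $\sigma$. This means $\sigma\la=\la$, the two weights having the same total. The orbits of edges under permutations are indexed by $|S|$.

(b) Put $\dd^*f(S)=\sum_{T\sim S}\la(T,S)f(T,S)$ and $\rL=\dd^*\dd$, so that $\rL\Psi_i^\la(v)=\dd^*\p_iv$. Let $(\theta_ix)(S)=x(S\triangle\{i\})$ and $W_i=\{x:\theta_ix=-x\}$. As $v$ varies, $\dd^*\p_iv$ ranges over all of $W_i$.

A5 says that $\Psi^\la_i(v)$ lies in $W_i$ up to a constant. It implies $W_i\subseteq\rL W_i$, with equality by dimension. Being symmetric, $\rL$ also preserves $W_i^\perp$, so it commutes with $\theta_i$. Thus $\la$ is invariant under every map $S\mapsto S\triangle\{i\}$, which is the stated condition. Conversely, under this condition $\rL$ commutes with $\theta_i$. Then $\rL$ annihilates $\Psi^\la_i(v)+\theta_i\Psi^\la_i(v)$, which is therefore constant.
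\end{proof}

Among the rules of Theorem \ref{main}, A3 and A5 thus serve exactly to make the weight constant. When they are imposed, consistency is not needed on the full hypercube, and B2 can be weakened to the following property.
\smallskip

{\bf M} (marginality): If $\p_iv=\p_iv'$, then $\Psi_i(v)=\Psi_i(v')$.
\smallskip

A1 and A4 give a null player zero, so together with A2 they imply M. The next result therefore contains the uniqueness assertion of Theorem \ref{lim}. Its proof combines the induction of \citet{Y} with a Fourier expansion.

\begin{theorem}\label{fixed}
Fix a finite set $N$. Payoff maps $(\Psi_i)_{i\in N}$ for games on $Q_N$, vanishing at $\es$, satisfy {\bf A1}, {\bf A3}, {\bf A5} and {\bf M} if and only if $\Psi_i(v)=\Phi^{\mathbf 1}(Q_N,\p_iv)$ for all $v,i$.
\end{theorem}

\begin{proof}
The uniform value has these properties by \eqref{value} and Theorem \ref{lim}. Conversely, let $D_i=\Psi_i(v)-\Phi^{\mathbf 1}(Q_N,\p_iv)$. Write $v=\sum_{R\in\mathcal R}c_Ru_R$ with all $c_R\ne0$, where $u_R$ is the unanimity game, equal to $1$ on supersets of $R\neq\es$ and to $0$ elsewhere. We induct on $|\mathcal R|$. Let $I$ be the intersection of the sets in $\mathcal R$, with $I=N$ if $\mathcal R$ is empty.

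If $i\notin I$, deleting a term with $i\notin R$ does not change $\p_iv$. So $D_i=0$ by M and induction.

For the other players, expand $D_i(S)=\sum_{R\subseteq N}a_i(R)(-1)^{|R\cap S|}$. By A5, $a_i(R)=0$ whenever $R\ne\es$ and $i\notin R$. If $i,j\in I\cap R$, then $v^{ij}=v$ and $R^{ij}=R$, so A3 gives $a_i(R)=a_j(R)$. For $i\in I\cap R$, property A1 now yields $0=\sum_ja_j(R)=|I\cap R|\,a_i(R)$. Hence each $D_i$ is constant, and it vanishes at $\es$.
\end{proof}

\section{Conclusion}\label{conclusion}

The path integral was proposed as a way of allocating value in situations too irregular for an axiomatic treatment. For reversible processes, Theorems \ref{main} and \ref{main2} show that such a treatment is available. In either setting, an allocator who accepts efficiency, strict monotonicity and consistency acts as if cooperation followed a reversible Markov chain, and the choice of that chain is her only freedom. It would be interesting to describe the rules that appear when monotonicity is only weak, and to find a counterpart for nonreversible processes.

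\section{Proof of Theorems \ref{main} and \ref{main2}}\label{proofs}

We treat the \emph{coalition setting} of Theorem \ref{main} and the \emph{general setting} of Theorem \ref{main2} together. In the first, $G=Q$, and a profile means a family $(\p_iv)_i$; its sum is $\dd v$. In the second, every edge counts as an $i$-edge for every player $i$.

We first check that the rule defined by a weight has the three properties. B1 holds because $\Phi^\la(H,\cdot)$ is linear and maps $\dd v$ to $v$. By \eqref{tree}, $\Phi^\la(H,f)(T)-\Phi^\la(H,f)(S)$ is an average of the numbers $f(\gamma)$ over the paths from $S$ to $T$. Its coefficients do not depend on $f$, and they are positive because every path extends to a spanning tree. This gives B2. A balanced flow stays balanced when extended by zero, so Proposition \ref{poisson} gives B3.

From now on, let $\Psi$ be any rule satisfying B1--B3. We show that it is linear, construct a weight from its behavior on single cycles, and then identify it on all networks.

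Let $F_i(H)$ be the space of flows on $H$ that vanish off the $i$-edges. Every $g\in F_i(H)$ is the $i$-th flow of a profile. In the coalition setting, take
\begin{equation}\label{canonical}
v(S\cup\{i\})=g(S,S\cup\{i\})\ \text{ for each $i$-edge of $H$},\qquad v=0\ \text{ at all other states}.
\end{equation}
Applying B2 in both directions with $S=O$, we see that player $i$'s payoff depends only on her own flow $g$. Denote it by $\psi_i^H(g)$. Applying B3 to the network $\{O\}\subseteq H$ gives
\begin{equation}\label{exact}
\psi_i^H(\dd w)=w\qquad\text{if } \dd w\in F_i(H)\text{ and } w(O)=0.
\end{equation}

Say that $i$ \emph{separates} the states $S$ and $T$ if there is a function $w$ on $\cV(G)$ with $w(O)=0$, $w(T)-w(S)=1$, and $\dd w=0$ off the $i$-edges. Every path from $S$ to $T$ then contains an $i$-edge. In the general setting every player separates any two distinct states. In the coalition setting every $i\in S\triangle T$ does, with $w(R)=\pm\mathbf 1_{i\in R}$. Comparing $g$ with multiples of $\dd w$ in B2, and using \eqref{exact}, we obtain for a separating player
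\begin{equation}\label{bounds}
\min_\gamma g(\gamma)\ \le\ \psi_i^H(g)(T)-\psi_i^H(g)(S)\ \le\ \max_\gamma g(\gamma),
\end{equation}
where $\gamma$ runs over the paths from $S$ to $T$ in $H$. Both inequalities are strict unless the minimum equals the maximum.

For a directed edge $e$, let $\delta_e$ be the flow equal to $1$ on $e$, to $-1$ on its reverse, and to $0$ elsewhere.

\begin{lemma}\label{linear}
Each map $\psi_i^H$ is linear.
\end{lemma}

\begin{proof}
We use the classical fact that an additive map between finite-dimensional real vector spaces is linear if it is bounded near the origin.

\emph{General setting.} Take distinct players $i,j,k$. Give them the flows $g$, $g'$ and $-g-g'$, and give everyone else zero. By B1 and \eqref{exact},
\[
\psi_i^H(g)+\psi_j^H(g')=-\psi_k^H(-g-g').
\]
The right side is unchanged if $(g,g')$ is replaced by $(g+g',0)$. Hence $\psi_i^H(g)+\psi_j^H(g')=\psi_i^H(g+g')$. Taking $g=0$ shows $\psi_i^H=\psi_j^H$. So $\psi_i^H$ is additive, and by \eqref{bounds} it is linear.

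\emph{Coalition setting.} Fix $i$. Consider a path in $H$ of the form
\begin{equation}\label{detour}
S,\quad S\cup\{k\},\quad S\cup\{k,l\},\quad T\cup\{k,l\},\quad T\cup\{k\},\quad T,
\end{equation}
where $i,k,l$ are distinct players outside $S$ and $T=S\cup\{i\}$. Call it a \emph{detour} if its four inner states have degree two in $H$ and it contains all $k$-edges of $H$. Its middle edge $m$, directed as in \eqref{detour}, is its only $i$-edge. We claim that
\begin{equation}\label{shift}
\psi_i^H(g+t\delta_m)=\psi_i^H(g)+t\,\psi_i^H(\delta_m)\qquad\text{for all } g\in F_i(H),\ t\in\R.
\end{equation}

Define $v$ by \eqref{canonical}, and then reset $v(S\cup\{k\})=v(S)$ and $v(T\cup\{k\})=v(T)$. These two states meet no $i$-edge of $H$, so $\p_iv=g$ and $\p_kv=0$. Let $u$ be the indicator of the two states $S\cup\{k\}$ and $S\cup\{k,l\}$. Passing from $v$ to $v-tu$ changes $i$'s flow to $g+t\delta_m$, changes $k$'s flow to $-t\p_ku$, and changes no other flow. Subtracting the two instances of B1 gives
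\[
\psi_i^H(g+t\delta_m)-\psi_i^H(g)=-tu-\psi_k^H(-t\p_ku).
\]
The right side does not depend on $g$. It therefore equals $\psi_i^H(t\delta_m)$ and is additive in $t$. Player $i$ separates $T$ from $\es$, and separates every state from one of these two. So \eqref{bounds} gives $|\psi_i^H(t\delta_m)|\le2|t|$ at every state, and \eqref{shift} follows.

We now induct on the number of $i$-edges of $H$ that are not middle edges of detours. If there are none, repeated use of \eqref{shift} proves linearity. Otherwise let $e=(S,T)$ be such an edge, with $T=S\cup\{i\}$. Choose two players $k,l$ who appear nowhere in $H$, let $P$ be the path \eqref{detour} with middle edge $m$, and put
\[
H^+=H\cup P,\qquad H^*=H^+-e.
\]
Then $P$ is a detour in both networks. Every detour of $H$ remains one in $H^*$, since it does not contain $e$ and has neither $S$ nor $T$ as an inner state. Write $\psi^+$ and $\psi^*$ for player $i$'s maps on the two networks. By induction, $\psi^*$ is linear.

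Let $\Delta x=x(T)-x(S)$. The only path from $S$ to $T$ that uses $m$ is $P$. Hence
\[
a:=\Delta\psi^*(\delta_m)>0,\qquad b:=\Delta\psi^+(\delta_m)<1.
\]
The first inequality is B2, applied to $\delta_m$ and $0$. The second is \eqref{bounds}, since $e$ is also a path from $S$ to $T$ in $H^+$.

For $g\in F_i(H^+)$, let $g^*$ be its restriction to $H^*$ and put $t(g)=(g(e)-\Delta\psi^*(g^*))/a$. The function $x=\psi^*(g^*+t(g)\delta_m)$ satisfies $\Delta x=g(e)$, so B3 gives $\psi^+(g+t(g)\delta_m)=x$. By \eqref{shift},
\[
\psi^+(g)=\psi^*\big(g^*+t(g)\delta_m\big)-t(g)\,\psi^+(\delta_m).
\]
Since $t(g)$ is linear in $g$, so is $\psi^+$.

Finally let $g\in F_i(H)$, extended by zero to $H^+$, and put $x=\psi_i^H(g)$ and $s=\Delta x$. Extend $x$ by the value $x(S)$ at the first two inner states of $P$, and by $x(T)$ at the last two. Then $\dd x=s\delta_m$ on $P$, and B3 gives
\[
x=\psi^+(g+s\delta_m)=\psi^+(g)+s\,\psi^+(\delta_m).
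\]
Applying $\Delta$ yields $s=\Delta\psi^+(g)/(1-b)$. Thus $s$, and with it $x$, is linear in $g$.
\end{proof}

Define the \emph{residual} $R_i^H(g)=g-\dd\psi_i^H(g)$, and let $K_i(H)$ be the range of the linear map $R_i^H$. Let $\beta(H)$ be the number of edges of $H$ minus the number of states plus one. This is the dimension of the space of flows modulo gradients.

\begin{lemma}\label{residual}
{\rm (a)} The only gradient in $K_i(H)$ is zero. In particular, $\dim K_i(H)\le\beta(H)$.

{\rm (b)} Every flow in $K_i(H)$ vanishes on the bridges of $H$.

{\rm (c)} Let $H\subseteq H'$, and extend $h\in K_i(H)$ by zero to $H'$. If $h(C)=0$ for every cycle $C$ of $H'$ without $i$-edges, then $h\in K_i(H')$.
\end{lemma}

\begin{proof}
(a) If $R_i^H(g)$ is a gradient, so is $g$, and \eqref{exact} gives $R_i^H(g)=0$.

(b) Let $e$ be a bridge. The flow $g(e)\delta_e$ is a gradient in $F_i(H)$, and it agrees with $g$ on the only path between the ends of $e$. By B2 and \eqref{exact}, $\dd\psi_i^H(g)(e)=g(e)$.

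(c) By hypothesis there is a function $x$ on $\cV(H')$ with $x(O)=0$ and $\dd x=-h$ off the $i$-edges. Then $g=h+\dd x$ lies in $F_i(H')$. Write $h=R_i^H(g_0)$. On $H$, the flow $g-g_0\in F_i(H)$ is the gradient of $x-\psi_i^H(g_0)$. So linearity and \eqref{exact} give $\psi_i^H(g|_H)=x|_H$. On the new edges $g=\dd x$. By B3, $\psi_i^{H'}(g)=x$, that is, $R_i^{H'}(g)=h$.
\end{proof}

A network is \emph{unicyclic} if it has exactly one cycle. A \emph{theta} is a union of three paths that join two branch states and are otherwise disjoint. If a cycle $C$ shares an edge with another cycle, then a segment of the latter forms a theta with $C$. Consequently,
\begin{equation}\label{dichotomy}
\text{a cycle of $H$ lies in a theta of $H$, or shares no edge with any other cycle of $H$.}
\end{equation}
By attaching a shortest path from $O$, we can place any cycle of $G$ in a unicyclic network, and any theta in a network with $\beta=2$.

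\begin{lemma}\label{cycles}
For each oriented cycle $C$ of $G$ there is a flow $\rho_C$, positive along $C$ and zero elsewhere, such that $\rho_C(C)=1$ and
\begin{equation}\label{rho}
R_i^U(g)=g(C)\rho_C
\end{equation}
for every unicyclic network $U$ with cycle $C$, every $i$ and every $g\in F_i(U)$. Moreover, each theta carries a positive function on its edges whose restriction to each of its three cycles $C$ is proportional to $|\rho_C|$.
\end{lemma}

\begin{proof}
\emph{Step 1: a fixed network $U$.} A flow $g\in F_i(U)$ with $g(C)=0$ is a gradient and has zero residual. This settles \eqref{rho} for players with no edge on $C$. For any other player, linearity gives $R_i^U(g)=g(C)\rho_i$ for some flow $\rho_i$. It is supported on $C$ by Lemma \ref{residual}(b), and $\rho_i(C)=1$ because $g$ and its residual differ by a gradient.

Let $i\ne j$, and let $e$ be an $i$-edge and $e'$ a $j$-edge of $C$, both directed along $C$. Then $\delta_e-\delta_{e'}$ is a gradient. In either setting, the flows $f_i=\delta_e$, $f_j=-\delta_{e'}$, and zero for all others, form a profile. By B1 their residuals sum to zero, so $\rho_i=\rho_j$. Call the common flow $\rho^U$.

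Let $e$ be any edge directed along $C$, say an $i$-edge. Player $i$ separates its ends, and $\delta_e$ has sums $1$ and $0$ along the two paths between them. By \eqref{bounds}, $\rho^U(e)=1-\dd\psi_i^U(\delta_e)(e)>0$.

\emph{Step 2: thetas.} Let $H$ be a network with $\beta(H)=2$ that contains a theta. The three cycles of the theta are all the cycles of $H$. Choose a player $i$ who separates the branch states. Each of the three cycles has an $i$-edge, so Lemma \ref{residual} gives
\begin{equation}\label{plane}
\rho^U\in K_i(H)\ \text{ for all unicyclic networks } U\subseteq H,\qquad \dim K_i(H)\le2.
\end{equation}
Deleting one edge from each of the three paths in turn gives unicyclic networks $U_1,U_2,U_3$, one for each cycle. By \eqref{plane} there is a nontrivial relation $\sum_kc_k\rho^{U_k}=0$. On each path of the theta, one of the three flows vanishes and the other two vanish nowhere. Hence all $c_k$ are nonzero, and any two of the functions $|c_k\rho^{U_k}|$ agree on the path common to their cycles. Together they define a positive function on the theta. It has the required property once we know that $\rho^U$ depends only on $C$.

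\emph{Step 3: independence of $U$.} Let $U$ and $U'$ have the same oriented cycle $C$. By B3, attaching pendant edges does not change $\rho^U$. So we may assume that both networks span $U\cup U'$. If $e$ is an edge of $U'$ not in $U$, then a cycle of $U+e$ through $e$ contains an edge $e'$ not in $U'$. The network $U+e-e'$ is unicyclic with cycle $C$ and shares more edges with $U'$. It therefore suffices to treat the case in which $H=U\cup U'$ has $\beta(H)=2$. We apply \eqref{dichotomy}.

Suppose $C$ lies in a theta of $H$. By \eqref{plane}, a space of dimension at most two contains $\rho^U$, $\rho^{U'}$ and a flow not supported on $C$. So $\rho^U$ and $\rho^{U'}$ are proportional, and the normalization makes them equal.

Otherwise $C$ shares no edge with another cycle of $H$. Choose $i$ with an $i$-edge on $C$. By Lemma \ref{residual}(c), both flows lie in $K_i(H)$. Their difference sums to zero on every cycle, so it vanishes by Lemma \ref{residual}(a).
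\end{proof}

The next lemma passes from thetas to the whole graph. It is related to the unique representability of graphic matroids \citep{BL}, and we prove it directly.

\begin{lemma}\label{glue}
There is a weight $\la$ on $G$ such that $|\rho_C|$ is proportional to $1/\la$ on every cycle $C$. It is unique up to a positive factor in the coalition setting, and up to a positive factor on each block in the general setting.
\end{lemma}

\begin{proof}
It suffices to construct $r=1/\la$ on a finite $2$-connected subgraph. There it is unique up to a factor, since any two edges lie on a common cycle. In the general setting we then treat each block separately, giving bridges arbitrary weights. In the coalition setting we treat the cubes $Q_N$ that contain a fixed square, normalize $r$ on one edge of that square, and combine the results by uniqueness.

By Whitney's theorem \citep[Section 3.1]{D}, a finite $2$-connected graph is built from a cycle by successively adding paths that meet the current graph exactly in their two distinct ends, and each intermediate graph is $2$-connected. On the first cycle $C$, take $r=|\rho_C|$. Suppose $r$ has been constructed on $B$, and a path $P$ with ends $S,T$ is added. The new cycles are $P\cup\gamma$, where $\gamma$ is a path from $S$ to $T$ in $B$.

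We first show that $|\rho_{P\cup\gamma}|$ is proportional to $r$ on $\gamma$. Let $W$ be an inner state of $\gamma$. Since $B-W$ is connected, it contains a shortest path $\eta$ from the part of $\gamma$ before $W$ to the part after $W$. Then $P\cup\gamma\cup\eta$ is a theta. One of its cycles lies in $B$ and contains both edges of $\gamma$ at $W$. By Lemma \ref{cycles}, $|\rho_{P\cup\gamma}|$ and $r$ have the same ratio on these two edges. As $W$ was arbitrary, the assertion follows.

Scale $|\rho_{P\cup\gamma}|$ to agree with $r$ on $\gamma$, and let $r_\gamma$ be the resulting function on $P$. It remains to show that $r_\gamma$ does not depend on $\gamma$, for then it extends $r$ as required.

Suppose $\gamma'$ arises from $\gamma$ by replacing one segment by a different path $\eta$ that meets $\gamma$ only at its ends. Scale the function of Lemma \ref{cycles} on the theta $P\cup\gamma\cup\eta$ so that it equals $r$ on the cycle avoiding $P$. It then agrees with $r$ on an edge of $\gamma$ and on an edge of $\gamma'$. So its restriction to $P$ equals both $r_\gamma$ and $r_{\gamma'}$.

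Any two paths $\gamma\ne\gamma'$ from $S$ to $T$ are linked by such replacements. Indeed, follow $\gamma'$ from the end of their common initial segment until it next meets $\gamma$, and substitute this piece into $\gamma$. The result is a path that has a longer initial segment in common with $\gamma'$.
\end{proof}

\begin{proof}[Completion of the proof of Theorems \ref{main} and \ref{main2}]
Take $\la$ from Lemma \ref{glue}. Its defining property says exactly that every $\rho_C$ is balanced. By \eqref{rho} and Proposition \ref{poisson}, any weight representing $\Psi$ must have this property. This proves the uniqueness assertions.

We prove that $\psi_i^H(g)=\Phi^\la(H,g)$ for all $i$ and $g\in F_i(H)$, by induction on the number of edges of $H$. If $\beta(H)\le1$, all residuals are balanced by \eqref{exact} and \eqref{rho}, and Proposition \ref{poisson} applies. So let $\beta(H)\ge2$, and define the linear maps
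\[
\eps_i(g)=\psi_i^H(g)-\Phi^\la(H,g),\qquad h(g)=g-\dd\Phi^\la(H,g).
\]
The kernel of $h$ is the space of gradients, and $\eps_i$ vanishes on the gradients in $F_i(H)$. By \eqref{tree}, $h(g)$ vanishes on bridges. We also have
\begin{equation}\label{vanish}
\eps_i(g)=0\quad\text{whenever $h(g)(e)=0$ for some edge $e$ that is not a bridge.}
\end{equation}
Indeed, $h(g)$ is then balanced on $H-e$. By Proposition \ref{poisson} and induction, $\Phi^\la(H,g)$ is player $i$'s payoff on $H-e$. Its gradient equals $g$ on $e$, so by B3 it is also her payoff on $H$.

Let $k_i=\dim h(F_i(H))$, the dimension of $F_i(H)$ modulo gradients. If $k_i=0$, then $\eps_i=0$. If $k_i\ge2$, there are edges $e,e'$ for which the functionals $g\mapsto h(g)(e)$ and $g\mapsto h(g)(e')$ are linearly independent on $F_i(H)$. These edges are not bridges, and the two kernels span $F_i(H)$. So $\eps_i=0$ by \eqref{vanish}. In the general setting $k_i=\beta(H)\ge2$, and the proof is finished.

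In the coalition setting, let $J$ be the set of players with $\eps_i\ne0$. Each of them has $k_i=1$. We claim that their edges form a forest. Suppose instead that a cycle $C$ of $H$ consists of such edges, and apply \eqref{dichotomy}.

If $C$ lies in a theta, a player $i$ who separates the branch states has an $i$-edge on each of the three paths. In particular $C$ has an $i$-edge, so $i\in J$. Take $i$-edges $e,e'$ on two different paths. Summing over the two cycles through the third path shows that $\delta_e$ and $\delta_{e'}$ are independent modulo gradients. This contradicts $k_i=1$.

Otherwise $C$ shares no edge with another cycle. Take an edge $e$ directed along $C$; it is an $i$-edge for some $i\in J$. The flow $\delta_e-\rho_C$ sums to zero on every cycle, so it is a gradient. As $\rho_C$ is balanced, $h(\delta_e)=\rho_C$. Since $\beta(H)\ge2$, there is another cycle, and $h(\delta_e)$ vanishes on its edges. Hence $\eps_i(\delta_e)=0$ by \eqref{vanish}. Because $k_i=1$, the flow $\delta_e$ and the gradients in $F_i(H)$ span $F_i(H)$. So $\eps_i=0$, a contradiction. The claim follows.

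Suppose finally that $i\in J$, and let $g\in F_i(H)$. There is a game $v$ with $\dd v=g$ on the forest. Then $\p_iv=g$, and $\p_jv=0$ for all other $j\in J$. Both $\Psi$ and the rule defined by $\la$ satisfy B1, so
\[
0=\sum_j\eps_j(\p_jv)=\eps_i(g).
\]
As $g$ was arbitrary, this contradicts $i\in J$. Hence $J$ is empty.
\end{proof}

\end{document}
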